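# A Short Proof of the Vandermonde Trajectory Bound for Linear Companion Systems with Real Negative Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collision checking for a robot under feedback control calls for a simple set that contains its entire future path. For linear companion systems with real negative characteristic roots, Arslan and İşleyen showed that one such set is the *Vandermonde simplex*, the convex hull of weighted partial sums of the initial position and its derivatives. We give a short proof of their theorem for every order and dimension, with repeated roots allowed. The system position chases a look-ahead point that obeys companion dynamics of one order lower. The simplex of this point is obtained by cutting corners off the original simplex, so a single induction gives the result. The argument needs no basis functions, no Vandermonde matrices, and no limit in the roots.

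**Index Terms.** Companion systems, feedback motion prediction, Vandermonde simplex, corner cutting.

## I. Introduction

A robot can certify that its motion is safe if it can compute, from its present state, an obstacle-free region that it will never leave. Under proportional-and-higher-order-derivative (PhD) control with real negative characteristic roots, the Vandermonde simplex of Arslan and İşleyen [1] contains the future path, and its vertices are linear in the state. It has been used for safe navigation with reference governors [2] and for safe path following [3]. In this paper, we derive this bound from two elementary observations about the look-ahead point $x+\tau\dot x$, where $\tau$ is a time constant of the system.

### A. Motivation and Related Literature

*1) Vandermonde Simplexes:* The proof in [1] is the only earlier one known to us. It assumes distinct roots and expands the trajectory in basis functions built from the explicit inverse of a Vandermonde matrix. A differential recursion that removes one root at a time then drives two inductions. The first shows that the basis functions are nonnegative. The second, which is the longest step, shows that they are ordered after rescaling. An upper bound and summation by parts turn these inequalities into a convex combination, and repeated roots follow by continuity. In all, that proof draws on eight propositions [1, Props. 1, 2, 4–7, 9, 10]. We keep the idea of removing one root at a time, but apply it to the trajectory and its simplex. No inequality between basis functions is then needed.

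*2) First-Order Cascades in Control:* Splitting a linear differential equation into first-order stages is classical; see, for example, Putzer's formula for the matrix exponential [4]. Passing a sign constraint from one stage to the next underlies nonovershooting control [5] and the exponential control barrier functions of Nguyen and Sreenath [6]. Our Proposition 1 is this standard step, stated for convex sets (compare [7, Prop. 6]). What we add is the observation that Vandermonde simplexes are nested along the cascade.

*3) Corner Cutting:* In geometric design, corner cutting replaces a polygonal line by one whose vertices lie, in order, on the old line [8]. This operation cannot enlarge the convex hull. We show that removing a characteristic root acts on the vertices of the Vandermonde simplex in exactly this way.

### B. Contributions and Organization of the Paper

Our contributions are:

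i) a corner-cutting identity that relates Vandermonde simplexes of consecutive orders;

ii) a self-contained proof, by one induction based on this identity, of the following result of Arslan and İşleyen [1, Thm. 1].

**Theorem 1** *(Vandermonde Simplex Bound)* Let $n,d\ge1$, and let $x:[0,\infty)\to\mathbb R^d$ solve the companion dynamics

$$
x^{(n)}=-\sum_{k=0}^{n-1}\kappa_{k,\boldsymbol\lambda}\,x^{(k)} \tag{1}
$$

from an arbitrary initial state $\mathbf x_0=(x_0^{(0)},\dots,x_0^{(n-1)})$. Suppose that the roots $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$ of $s^n+\sum_{k=0}^{n-1}\kappa_{k,\boldsymbol\lambda}s^k$ are real and negative, but not necessarily distinct. Then, for all $t\ge0$,

$$
x(t)\in\mathcal{VS}_{\boldsymbol\lambda}(\mathbf x_0):=\operatorname{conv}\left(\sum_{j=0}^{i-1}\frac{\kappa_{j,\boldsymbol\lambda_{\neg\max}}}{\kappa_{0,\boldsymbol\lambda_{\neg\max}}}\,x_0^{(j)}\;\middle|\;i=0,\dots,n\right). \tag{2}
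$$

Here $\boldsymbol\lambda_{\neg\max}$ is $\boldsymbol\lambda$ with one maximal entry deleted, and $\kappa_{j,\boldsymbol\lambda_{\neg\max}}$ is the coefficient of $s^j$ in the monic polynomial with roots $\boldsymbol\lambda_{\neg\max}$. Empty sums are zero and empty products are one.

*Proof.* See Appendix I-A. ∎

Section II rewrites (1) and (2) using time constants, and Section III proves the two observations on which the induction rests. Section IV records two consequences that the proof does not use. Section V concludes.

## II. Linear Companion Systems

This section fixes notation. The roots $\lambda_1,\dots,\lambda_n$ are real and negative throughout, and may be listed in any order.

### A. Companion Dynamics

Let $D=\mathrm d/\mathrm dt$, and define the *time constants* $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$ by $\tau_k=-1/\lambda_k>0$. Since $\tau_k(s-\lambda_k)=1+\tau_ks$, the dynamics (1) are equivalent to

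$$
(1+\tau_nD)\cdots(1+\tau_1D)\,x=0. \tag{3}
$$

### B. Companion Simplex

**Definition 1** *(Simplex of a Trajectory)* Define the weights $a_0=1$ and $a_1,\dots,a_{n-1}>0$ by

$$
\sum_{j=0}^{n-1}a_js^j=\prod_{k=1}^{n-1}(1+\tau_ks), \tag{4}
$$

where the last time constant is left out. The *simplex* of a solution $x$ of (3) is

$$
\mathcal S_{\boldsymbol\tau}(x):=\operatorname{conv}(v_0,\dots,v_n),\qquad v_i:=\sum_{j=0}^{i-1}a_j\,x^{(j)}(0). \tag{5}
$$

We call the points $v_i$ vertices even when they are affinely dependent. Note that $v_0=0$ and $v_1=x(0)$.

The polynomial (4) is $\prod_{k=1}^{n-1}(s-\lambda_k)$ divided by its constant term. Hence, if a maximal root is listed last, then

$$
a_j=\frac{\kappa_{j,\boldsymbol\lambda_{\neg\max}}}{\kappa_{0,\boldsymbol\lambda_{\neg\max}}}\qquad\text{and}\qquad\mathcal S_{\boldsymbol\tau}(x)=\mathcal{VS}_{\boldsymbol\lambda}(\mathbf x_0). \tag{6}
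$$

## III. Linear Companion System Trajectory via Look-Ahead Points

For $n\ge2$, the *look-ahead point* of a solution $x$ of (3) is

$$
y:=x+\tau_1\dot x. \tag{7}
$$

By (3), it solves the companion dynamics of order $n-1$ with time constants $\boldsymbol\tau_{\neg1}=(\tau_2,\dots,\tau_n)$. In this section, we compare first the motions and then the simplexes of $x$ and $y$.

### A. Look-Ahead Motion

The velocity $\dot x=(y-x)/\tau_1$ points toward $y$, so $x$ cannot leave a closed convex set in which $y$ stays.

**Proposition 1** *(Pursuit in a Convex Set)* Let $K\subseteq\mathbb R^d$ be closed and convex, let $\tau>0$, and let $x:[0,\infty)\to\mathbb R^d$ be differentiable. If $x(0)\in K$ and $x(t)+\tau\dot x(t)\in K$ for all $t\ge0$, then $x(t)\in K$ for all $t\ge0$.

*Proof.* The set $K$ is the intersection of the half-spaces $\{z\mid c^{\mathrm T}z\le\beta\}$ that contain it. For each of them, the function $h(t)=e^{t/\tau}(c^{\mathrm T}x(t)-\beta)$ satisfies $h(0)\le0$ and

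$$
\tau\dot h(t)=e^{t/\tau}\big(c^{\mathrm T}(x(t)+\tau\dot x(t))-\beta\big)\le0.
$$

Thus $h(t)\le0$, that is, $c^{\mathrm T}x(t)\le\beta$, for all $t\ge0$. ∎

### B. Look-Ahead Simplex

Each vertex of the simplex of $y$ lies between two consecutive vertices of the simplex of $x$.

**Proposition 2** *(Corner Cutting)* For $n\ge2$ and positive time constants, any solution $x$ of (3) and its look-ahead point $y$ satisfy

$$
\mathcal S_{\boldsymbol\tau_{\neg1}}(y)\subseteq\mathcal S_{\boldsymbol\tau}(x).
$$

*Proof.* The weights for $y$ are the coefficients $b_0,\dots,b_{n-2}>0$ of $\prod_{k=2}^{n-1}(1+\tau_ks)$. Set $b_{-1}=b_{n-1}=0$. Multiplying this polynomial by $1+\tau_1s$ gives

$$
a_j=b_j+\tau_1b_{j-1},\qquad j=0,\dots,n-1. \tag{8}
$$

For $i=0,\dots,n-1$, the $i$th vertex of $\mathcal S_{\boldsymbol\tau_{\neg1}}(y)$ is therefore

$$
w_i=\sum_{j=0}^{i-1}b_j\big(x^{(j)}(0)+\tau_1x^{(j+1)}(0)\big)=v_i+\tau_1b_{i-1}\,x^{(i)}(0). \tag{9}
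$$

Since $v_{i+1}=v_i+a_i\,x^{(i)}(0)$ and $0\le\tau_1b_{i-1}\le a_i$, the point $w_i$ lies on the segment from $v_i$ to $v_{i+1}$. ∎

Identity (8) is a rescaled form of the coefficient recursion in [1, Lem. 2].

As an example, take $\boldsymbol\lambda=(-1,-1,-1)$. The vertices for $x$ are

$$
0,\qquad x_0,\qquad x_0+2\dot x_0,\qquad x_0+2\dot x_0+\ddot x_0 .
$$

The vertices for $y=x+\dot x$ are the first of these, the midpoint $x_0+\dot x_0$ of the middle two, and the last.

## IV. Further Bounds for Linear Companion Systems

The induction in Appendix I-A shows that, for every ordering of the roots, each solution of (3) satisfies

$$
x(t)\in\mathcal S_{\boldsymbol\tau}(x)\qquad\forall t\ge0. \tag{10}
$$

In this section, we connect (10) with the basis functions of [1] and the cascade of [6].

### A. Vandermonde Basis Properties

For $k=0,\dots,n-1$, let $\nu_k$ be the scalar solution of (3) with $\nu_k^{(j)}(0)=\delta_{jk}$ for $j=0,\dots,n-1$. For distinct roots, these are the Vandermonde basis functions of [1]. Their nonnegativity, ordering and boundedness are the ingredients of the original proof. Here they follow from (10).

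**Corollary 1** *(Basis Inequalities)* For real negative roots, possibly repeated, and all $t\ge0$,

$$
1\ge\frac{\nu_0(t)}{a_0}\ge\frac{\nu_1(t)}{a_1}\ge\dots\ge\frac{\nu_{n-1}(t)}{a_{n-1}}\ge0.
$$

*Proof.* Apply (10) to the $\mathbb R^n$-valued solution $x=(\nu_0,\dots,\nu_{n-1})$. The stated linear inequalities hold for the coordinates of each vertex $v_i=(a_0,\dots,a_{i-1},0,\dots,0)$, and so they hold on the convex hull. ∎

### B. Cascade Simplexes for Companion Systems

Iterating (7), set $z_0=x$ and $z_k=z_{k-1}+\tau_k\dot z_{k-1}$ for $k=1,\dots,n$, so that $z_n\equiv0$. Define the *cascade simplex*

$$
\mathcal C_{\boldsymbol\tau}(x):=\operatorname{conv}\big(z_0(0),\dots,z_n(0)\big).
$$

The fact that it contains the trajectory is the convex-set form of the invariance result in [6] (see also [7, Thm. 7]). Corner cutting shows that it lies inside the Vandermonde simplex when a maximal root is listed last.

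**Corollary 2** *(Cascade Simplex Bound)* For real negative roots in any order, each solution of (3) satisfies

$$
x(t)\in\mathcal C_{\boldsymbol\tau}(x)\subseteq\mathcal S_{\boldsymbol\tau}(x)\qquad\forall t\ge0.
$$

If $d=n$, then also

$$
\operatorname{vol}\mathcal C_{\boldsymbol\tau}(x)=\left(\prod_{k=1}^{n-1}\frac{\tau_1\cdots\tau_k}{a_k}\right)\operatorname{vol}\mathcal S_{\boldsymbol\tau}(x). \tag{11}
$$

*Proof.* See Appendix I-B. ∎

For identical roots, the factor in (11) is $\prod_{k=1}^{n-1}\binom{n-1}{k}^{-1}$, which equals $1$, $1/2$ and $1/9$ for $n=2,3,4$.

## V. Conclusion

We have proved the Vandermonde simplex bound of [1] for all companion systems with real negative roots. The system chases a look-ahead point of lower order, and the simplex of that point lies inside its own. The only equation solved explicitly is of first order, and repeated roots need no separate treatment. The inequalities between basis functions, which take most of the work in the original proof, follow from the bound by checking them at the vertices.

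## Appendix I: Proofs

### A. Proof of Theorem 1

By (6), it suffices to prove (10) for all positive time constants and all solutions of (3). We use induction on $n$.

- *Base case* ($n=1$). Here $x(t)=e^{-t/\tau_1}x(0)\in\operatorname{conv}(0,x(0))=\mathcal S_{\boldsymbol\tau}(x)$.

- *Induction step* ($n\ge2$). The look-ahead point $y$ solves the dynamics of order $n-1$ with time constants $\boldsymbol\tau_{\neg1}$. The induction hypothesis and Proposition 2 give

$$
x(t)+\tau_1\dot x(t)=y(t)\in\mathcal S_{\boldsymbol\tau_{\neg1}}(y)\subseteq\mathcal S_{\boldsymbol\tau}(x)\qquad\forall t\ge0.
$$

Since $x(0)=v_1\in\mathcal S_{\boldsymbol\tau}(x)$, Proposition 1 with $K=\mathcal S_{\boldsymbol\tau}(x)$ yields (10). ∎

### B. Proof of Corollary 2

The set $K=\mathcal C_{\boldsymbol\tau}(x)$ contains $z_n\equiv0$ and every initial point $z_k(0)$. Applying Proposition 1 to $z_{n-1},\dots,z_0$ in turn shows that each of them stays in $K$. In particular, $x=z_0$ does.

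For $k<n$, the point $z_k(0)$ is a vertex of $\mathcal S_{(\tau_{k+1},\dots,\tau_n)}(z_k)$. This set lies in $\mathcal S_{\boldsymbol\tau}(x)$ by $k$ applications of Proposition 2. Since also $z_n(0)=0=v_0$, we obtain $K\subseteq\mathcal S_{\boldsymbol\tau}(x)$.

Now let $d=n$. Both simplexes have a vertex at the origin. For $k=0,\dots,n-1$, their other vertices $z_k(0)$ and $v_{k+1}$ are linear combinations of $x(0),\dots,x^{(k)}(0)$, in which $x^{(k)}(0)$ has coefficient $\tau_1\cdots\tau_k$ and $a_k$, respectively. By triangularity, the two volumes equal $\frac1{n!}\big|\det\big(x(0),\dots,x^{(n-1)}(0)\big)\big|$ multiplied by $\prod_{k=1}^{n-1}\tau_1\cdots\tau_k$ and by $\prod_{k=1}^{n-1}a_k$, respectively. This proves (11). ∎

## References

[1] Ö. Arslan and A. İşleyen, "Vandermonde trajectory bounds for linear companion systems," arXiv:2302.10995, 2023.

[2] A. İşleyen, N. van de Wouw, and Ö. Arslan, "From low to high order motion planners: Safe robot navigation using motion prediction and reference governor," *IEEE Robotics and Automation Letters*, vol. 7, no. 4, 2022. arXiv:2202.12816.

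[3] Ö. Arslan, "Time governors for safe path-following control," arXiv:2212.01444, 2022.

[4] E. J. Putzer, "Avoiding the Jordan canonical form in the discussion of linear systems with constant coefficients," *American Mathematical Monthly*, vol. 73, no. 1, pp. 2–7, 1966.

[5] M. Krstić and M. Bement, "Nonovershooting control of strict-feedback nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 51, no. 12, pp. 1938–1943, 2006.

[6] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," in *American Control Conference*, 2016, pp. 322–328.

[7] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *European Control Conference*, 2019. arXiv:1903.11199.

[8] C. de Boor, "Cutting corners always works," *Computer Aided Geometric Design*, vol. 4, pp. 125–131, 1987.
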